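# A memory lower bound for factorization-free regularized SQP steps with inexact Jacobian products

Claude

*Autonomous unpublished manuscript*

**Abstract:** Factorization-free methods for equality-constrained optimization compute their steps from products with the constraint Jacobian and store much less than a matrix. We determine what the storage restriction costs when each product carries a worst-case relative error of at most $u$, which may depend on earlier queries. Fix $\alpha,u\in(0,1)$ and $p>0$. Let the number $n$ of variables be large, and let the regularization parameter satisfy $n^{-p}\le\delta<1$. We prove that every randomized method with $n^{2-\alpha}$ bits of memory needs $\Omega(\delta^{-1/2})$ products, in the worst case over Jacobians of norm at most one, to compute a regularized SQP step to constant accuracy. This holds even if the method receives a preconditioner of that size computed from the exact Jacobian. The bound has the order of the classical dimension-free estimate for Krylov methods and can exceed any fixed power of $n$. In contrast, $O(n\log(2/\delta))$ products suffice with nearly quadratic memory when $u\le1/200$. The exponent $1/2$ is sharp as $u\to0$. In the same regime, we obtain an $\Omega(\sqrt\kappa)$ bound for positive definite systems and for quadratic minimization with relative gradient errors.

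**Keywords:** Factorization-free method, regularization, symmetric quasi-definite system, limited memory, inexact products, lower bounds

## 1 Introduction

We study the cost of computing a step for the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0$$

when the Jacobian $J\in\mathbb R^{m\times n}$ of $c$ is available only as an operator. The regularized sequential quadratic programming (SQP) method of Arreckx and Orban [1] obtains its steps from symmetric quasi-definite systems. With the identity as Hessian approximation, these read

$$\begin{bmatrix}I&J^T\\ J&-\delta I\end{bmatrix}\begin{bmatrix}x\\ y\end{bmatrix}=\begin{bmatrix}b\\0\end{bmatrix}.\tag{1}$$

Fast local convergence is achieved by driving $\delta$ to zero. In [1], the systems are either factorized or solved by LSMR [11], which stores a few vectors.

Let $\|J\|\le1$ and $m\le n$. In exact arithmetic, Krylov methods satisfy two bounds. They reach constant accuracy after $O(\delta^{-1/2})$ products, and they terminate after $O(n)$ products whatever the value of $\delta$. Errors destroy the termination property of short recurrences, and the usual remedy is to store the whole basis. Restarting, deflation, recycling and limited-memory preconditioning all try to recover the benefit at a lower price. We ask whether any method that stores much less than a matrix can succeed in this.

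For products with worst-case relative errors, we show that the answer is negative. With $n^{2-\alpha}$ bits, the cost remains at least of order $\delta^{-1/2}$ when $\delta$ is any fixed negative power of $n$. The method need not be a Krylov method. It may be randomized, may compute without limit between products, and may start from any preconditioner that fits in its memory. The errors alone do not cause this cost, because a method with nearly quadratic memory needs only $O(n\log(2/\delta))$ of the same products.

### Related Work

Iterative methods for (1) are developed in [19], and recent convergence estimates appear in [10]. Nemirovsky [18] establishes the optimal order of Krylov methods among deterministic algorithms in large dimension. Lower bounds for randomized matrix-vector algorithms are given in [5, 8, 9, 21]. Those results concern exact products and unrestricted storage, so they cannot exceed $n$.

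Greenbaum [12] explains the delay of the conjugate gradient method in finite precision by replacing eigenvalues with small intervals. The authors of [17] prove a degree bound, polynomial in the condition number, for approximation on such intervals. Krylov methods with inexact products are analyzed in [22]. These works treat particular recurrences or polynomial approximations rather than arbitrary algorithms.

The role of memory in convex optimization was raised in [24]. Superlinear query bounds under memory restrictions are proved in [7, 14] using nonsmooth objectives. Blanchard [3] obtains bounds polynomial in the inverse accuracy for feasibility problems with a separation oracle. For regression from a stream of random equations, [20] proves a memory-sample tradeoff and conjectures polynomial dependence on the condition number. We know of no earlier bound of order $\sqrt\kappa$ for general matrix-vector algorithms in the range $\sqrt\kappa\gg n$.

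Our proof borrows several ideas. The difficulty of producing many approximate null vectors with little memory is the theme of [14]. Nesting such tasks so that their costs multiply is the idea of [3]. Cutting time into blocks and enumerating memory states goes back to [4], and Gaussian conditioning with determinant potentials is used in [21]. The new ingredients are an oracle that realizes the nesting while staying close to one linear operator, and a volume inequality (Lemma 4) whose constant is independent of the conditioning of a level. That independence gives the sharp exponent.

### Notation

The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the coordinate vectors $e_i$. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, and $\operatorname{vol}(X):=\det(X^TX)^{1/2}$. The orthogonal projector onto a subspace $\mathcal V$ is $P_{\mathcal V}$. Logarithms are natural.

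Section 2 defines the model and states the results. Section 3 constructs the hard instances. Section 4 analyzes one level of the construction, and Section 5 combines the levels. The upper bounds are proved in Section 6, and Section 7 discusses the scope of the results.

## 2 Regularized steps and limited-memory methods

The first component of the solution of (1) is

$$x^*=(I+\delta^{-1}J^TJ)^{-1}b.$$

We normalize $\|b\|=1$ and call $x$ *acceptable* if $\|x-x^*\|\le1/4$. This is a weak requirement. If $(x,y)$ satisfies the first block equation, then $x-x^*=J^T(JJ^T+\delta I)^{-1}(Jx-\delta y)$, and so $\|x-x^*\|\le\|Jx-\delta y\|/(2\sqrt\delta)$. Thus a step that passes Termination Test 2 of [1], with the value $\mu=0.2$ used there, is acceptable.

A *$u$-oracle* for $J$ answers a query $v$ with a vector $a$ such that

$$\|a-Jv\|\le u\|Jv\|,\tag{2}$$

and answers queries to $J^T$ in the same way. The answer is a function of the current and earlier queries. Condition (2) allows smaller errors than the customary bound $u\|J\|\|v\|$, so our lower bound also holds under the latter.

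A *method with $M$ bits and $T$ products* knows the dimensions, $\delta$ and $u$, and has states $S_0,\dots,S_T\in\{0,1\}^M$.

- The initial state $S_0$ is an arbitrary function of the exact matrix $J$, but does not depend on $b$. We call it the *preconditioner*.
- The $t$-th query is a function of $S_{t-1}$. The state $S_t$ is a function of $S_{t-1}$ and the answer.
- The output is a function of $S_T$.

The functions in the last two items may also depend on $t$, on $b$, and on a random seed of unlimited length. All functions are only assumed to be measurable.

**Assumption 2.1** *The number $\alpha\in(0,1)$ is fixed and $n$ is sufficiently large in terms of $\alpha$. Moreover, $n^{-\alpha/50}\le u<1$, $0<\delta<1$, and*

$$\ell:=\left\lceil\frac{6\log(1/\delta)}{\alpha\log n}\right\rceil\le\frac{\alpha\log n}{20\log\log n}.$$

**Theorem 1 (Subquadratic memory)** *There is an absolute constant $c_0>0$ with the following property. Let Assumption 2.1 hold, and consider a method with $M\le n^{2-\alpha}$ bits and $T$ products, where*

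$$1\le T\le\left(c_0u/\ell^2\right)^{\ell}\,\delta^{-1/2}.\tag{3}$$

*Then there exist a symmetric $J\in\mathbb R^{n\times n}$ with $\|J\|\le1$, a unit vector $b$ and a $u$-oracle for $J$ such that the output is unacceptable with probability at least $4/5$.*

If $\alpha$, $u$ and $p$ are fixed and $\delta\ge n^{-p}$, then $\ell\le\lceil6p/\alpha\rceil$ and the bound is $\Omega(\delta^{-1/2})$. For fixed $u$ and the smallest $\delta$ permitted by Assumption 2.1, the bound is $n^{\Omega(\log n/\log\log n)}$.

The next two results use deterministic methods without a preconditioner. They hold for all $m\le n$, $\|J\|\le1$, $\|b\|=1$ and $0<\delta<1$, and for every $u$-oracle.

**Theorem 2 (Nearly quadratic memory)** *If $u\le1/200$, an acceptable step can be computed with $O(n\log(2/\delta))$ products and $O(n^2\log^2(2n/\delta))$ bits.*

**Theorem 3 (Nearly linear memory)** *For every $\epsilon>0$ there exist $u_0>0$ and $C>0$ such that, if $u\le u_0$, an acceptable step can be computed with $C\delta^{-1/2-\epsilon}$ products and $Cn\log^2(2n/\delta)$ bits.*

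## 3 Main construction

The hard Jacobian is a sum of $L:=\ell+1$ independent random terms of decreasing size, which we call *levels*. The error allowed in (2) hides a level unless the query is nearly annihilated by the preceding ones. We will show that each informative query to level $j+1$ costs about $d$ informative queries to level $j$, while the sizes of the two levels differ by a factor proportional to $d$.

Throughout Sections 3 to 5, the hypotheses of Theorem 1 hold. Set

$$\theta:=\frac{u}{24L},\qquad\gamma:=\frac{e^{-16}\theta}{64\sqrt L},$$

and let $d$ be the largest power of two not exceeding $\gamma(1280\sqrt\delta)^{-1/\ell}$. If $c_0$ is small enough, (3) implies $d^\ell\ge2048\,T$. In particular, $d\ge2$ and $\delta<10^{-6}$. Define

$$\lambda_*:=1/d,\qquad\beta:=u\lambda_*/96,\qquad\rho_j:=\tfrac18(\gamma\lambda_*)^{j-1}\quad(1\le j\le L),$$

so that $\rho_L\ge160\sqrt\delta$. Let $D$ be the smallest even integer with $D\ge54^2d^4/\beta$, and put

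$$h:=\lfloor n/(32LD)\rfloor,\qquad r:=4hD.$$

Let $\Gamma$ be the largest power of two not exceeding $\log^4n$, and let $s_L$ be the smallest power of two with $s_L\ge n^{1-\alpha}$. Finally, set

$$s_j:=\Gamma^{L-j}s_L,\qquad\tau_0:=1,\qquad\tau_j:=d^js_j\quad(1\le j\le\ell).$$

Assumption 2.1 gives $d\le\delta^{-1/(2\ell)}\le n^{\alpha/12}$ and $\Gamma^\ell\le n^{\alpha/5}$. We have $D=O(d^6/u)$ and $\frac7{12}+\frac1{50}+\frac15<1$, so $LDds_1=o(n)$. For large $n$, it follows that

$$h\ge4ds_1,\qquad\frac{n}{16L}\le r\le\frac{n}{8L}.\tag{4}$$

If $\ell\ge2$, then $\delta^{-1/(2\ell)}\ge n^{\alpha/24}$, and hence $d\ge\Gamma$. In all cases, therefore, $\tau_{j-1}$ divides $\tau_j$.

We now specify the spectrum of a level. Let

$$\omega(\varphi):=\tfrac12(d^2+1)-\tfrac12(d^2-1)\cos\varphi\in[1,d^2].$$

Divide $[0,\pi]$ into $D/2$ equal intervals, and let $\lambda_1,\dots,\lambda_D$ be the values of $\pm\omega^{-1/2}$ at their midpoints. Thus $\lambda_*\le|\lambda_i|\le1$. Put $\Lambda:=\operatorname{blkdiag}(\lambda_1I_{4h},\dots,\lambda_DI_{4h})$.

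Let $R_1,\dots,R_\ell\in\mathbb R^{r\times n}$ and $R_L\in\mathbb R^{\lfloor n/8\rfloor\times n}$ have $N(0,1/n)$ entries. Let $E_1,\dots,E_\ell\in\mathbb R^{r\times r}$ have $N(0,1/r)$ entries. All entries are independent. The Jacobian is

$$J:=J_0+\delta I,\qquad J_0:=\sum_{j=1}^{\ell}\rho_jR_j^T\Lambda R_j+\rho_LR_L^TR_L.$$

The oracle uses the perturbed levels

$$A_j:=R_j^T(\Lambda+\beta E_j)R_j\quad(j\le\ell),\qquad A_L:=R_L^TR_L.$$

Let $\Pi_0$ be the projector onto the common nullspace of $R_1,\dots,R_\ell$, and $\Pi$ the projector onto that of $R_1,\dots,R_L$. We denote by $\mathcal G$ the event that

- the matrix obtained by stacking $R_1,\dots,R_L$ has all its singular values in $[1/4,2]$;
- $\|E_j\|\le3$ for all $j$;
- $\|\Pi_0e_i\|^2\ge0.87$ for all $i$.

The stacked matrix has at most $n/4$ rows, and $\Pi_0$ is a uniformly distributed projector of rank at least $7n/8$. Standard concentration estimates [15, 23] give $\Pr(\mathcal G)=1-o(1)$.

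On $\mathcal G$, we have $\|J\|\le1$ and $\|A_j\|\le5$. The bounds on the stacked matrix also give, for all $w$ and $j\le\ell$,

$$\|R_jw\|\le\frac{4\|J_0w\|}{\rho_j\lambda_*},\qquad\Big\|\sum_{i=1}^L\rho_iA_iw-J_0w\Big\|\le\frac{24\beta}{\lambda_*}\|J_0w\|=\frac u4\|J_0w\|.\tag{5}$$

The nullspace of $J_0$ is the range of $\Pi$, and its nonzero eigenvalues have modulus at least $\rho_L/16\ge10\sqrt\delta$. Consequently,

$$\|Jv\|\ge\max\{\delta\|v\|,\ 0.9\|J_0v\|\},\qquad\|x^*-\Pi b\|\le1/82.\tag{6}$$

Fix a $(u\delta/10)$-net $\mathcal N$ of the unit sphere with at most $(30/(u\delta))^n$ points. Cut the sequence of queries into consecutive *$j$-blocks* of length $\tau_j$. These partitions are nested. Algorithm 1 maintains lists $V_1,\dots,V_L$ of points of $\mathcal N$, and $P_j$ denotes the projector onto the span of $V_j$. Ties are broken by a fixed rule.

---

**Algorithm 1** Answer to a query $v$

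1: For each $j$, empty $V_j$ if this query is the first of a $(j-1)$-block. If $v=0$, return $0$.

2: Let $w$ be a point of $\mathcal N$ nearest to $v/\|v\|$.

3: Compute $a:=\sum_{j=1}^L\rho_jA_jP_jw$ and $\varepsilon_j:=\rho_j\|w-P_jw\|$. If $\max_j\varepsilon_j\le\theta\|a\|$, return $\|v\|a+\delta v$.

4: Choose $j$ that maximizes $\varepsilon_j$ and append $w$ to $V_j$. If $j\ge2$ and $V_j$ now has $s_{j-1}$ entries, declare an *overflow* and stop. Otherwise, go to Step 3.

---

Each pass through Step 4 sets a positive $\varepsilon_j$ to zero, so the loop is finite. Our oracle follows Algorithm 1 until the first overflow and returns exact products from that query onward. Note that Algorithm 1 accesses $A_j$ only through products with vectors appended to $V_j$.

**Lemma 1** *On $\mathcal G$, the oracle satisfies (2). Moreover, whenever $w$ is appended to $V_{j+1}$ with $1\le j\le\ell$,*

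$$\sqrt{n/r}\,\|R_jw\|\le\tfrac12e^{-16}\|w-P_{j+1}w\|,\tag{7}$$

*where $P_{j+1}$ is the projector before the insertion.*

**Proof.** Let $\|v\|=1$. When Step 3 returns, we have $\|a-\sum_j\rho_jA_jw\|\le5L\theta\|a\|\le\frac u4\|a\|$. From (5) and $\|v-w\|\le u\delta/10$, we obtain

$$\|a-J_0v\|\le\tfrac u4\left(\|a\|+\|J_0v\|\right)+\tfrac18u\delta.$$

Since $\|a\|\le\|J_0v\|+\|a-J_0v\|$, it follows that $\|a-J_0v\|\le\frac23u\|J_0v\|+\frac16u\delta$. By (6), this is at most $u\|Jv\|$.

When $w$ is appended to $V_{j+1}$, the number $\varepsilon_{j+1}$ is maximal and exceeds $\theta\|a\|$. The second inequality in (5) gives

$$\|J_0w\|\le\tfrac43\left(\|a\|+5L\varepsilon_{j+1}\right)\le2\varepsilon_{j+1}/\theta.$$

The first inequality in (5) then yields $\|R_jw\|\le(8\gamma/\theta)\|w-P_{j+1}w\|$. Because $\sqrt{n/r}\le4\sqrt L$, this proves (7). □

## 4 Analysis of a single level

In this section we show that $2ds$ exact products with a level almost never produce $s$ vectors that satisfy (7) in succession. Memory plays no role here.

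We use three classical properties of $\nu(X):=\sum_i\log(1+\sigma_i(X))$:

$$\log|\det(I+X)|\le\nu(X),\qquad\nu(X+Y)\le\nu(X)+\nu(Y),\qquad\nu(XY)\le\sum_i\log\big(1+\sigma_i(X)\sigma_i(Y)\big).\tag{8}$$

They follow from the singular value inequalities of Weyl, Rotfel'd and Horn, respectively [2, Chapters II to IV].

We also use Gaussian conditioning. Suppose that a matrix $R$ with independent, identically distributed centered Gaussian entries is multiplied by adaptively chosen vectors, which span $\mathcal V$ on the right and $\mathcal Z$ on the left. Given the results, $P_{\mathcal Z^\perp}RP_{\mathcal V^\perp}$ is distributed as it would be for a fresh copy of $R$, and the rest of $R$ is determined. The same holds jointly for independent matrices that are probed in alternation.

The first lemma is an inequality of Bernstein–Walsh type.

**Lemma 2** *Every polynomial $q$ of degree at most $k$ with $q(0)\ne0$ satisfies*

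$$\frac1D\sum_{i=1}^D\ \max_{|\lambda-\lambda_i|\le d^2/D}\log|q(\lambda)|\ \ge\ \log|q(0)|-\frac{4k}{d},$$

*where $\lambda$ is real.*

**Proof.** Let $\langle\cdot\rangle$ denote the mean over $\varphi\in[0,\pi]$, and let $z=\exp(\sqrt{-1}\,\varphi)$. Since $\omega=|\frac{d+1}2-\frac{d-1}2z|^2$, Jensen's formula gives $\langle\log\omega\rangle=2\log\frac{d+1}2$. For $\zeta\in\mathbb C$, the quantity $|\omega-\zeta|$ is $\frac{d^2-1}4$ times the modulus of a monic quadratic in $z$. Hence $\langle\log|\omega-\zeta|\rangle\ge\log\frac{d^2-1}4$, and

$$\langle\log|1-\zeta/\omega|\rangle\ge-\log\frac{d+1}{d-1}\ge-\frac4d.\tag{9}$$

The polynomial $q(\lambda)q(-\lambda)/q(0)^2$ is a product of at most $k$ factors $1-\zeta\lambda^2$. By (9), the mean of $\log|q(\pm\omega^{-1/2})|$ over $\varphi$ and both signs is at least $\log|q(0)|-2k/d$. Finally, the derivative of $\omega^{-1/2}$ is bounded by $d^2/4$. On each of the $D/2$ intervals, $\pm\omega^{-1/2}$ therefore stays within $d^2/D$ of the corresponding $\lambda_i$. □

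We need failure probabilities small enough to survive a union bound over memory states. At that scale, a Gaussian matrix may have some very small singular values. We measure them by

$$\psi(G):=\sum_i\max\{0,\,-\log(9\sigma_i(G))\}.$$

**Lemma 3** *Let $G\in\mathbb R^{4h\times p}$, with $p\le h$, have independent $N(0,1/(4h))$ entries. Then $\mathbb E\exp(2h\psi(G))\le2$.*

**Proof.** Fix $1\le j\le p$, and let $\pi_j$ be the product of the $j$ smallest singular values of $G$. Let the columns of $C$ be the corresponding right singular vectors. For an independent standard Gaussian $X\in\mathbb R^{p\times j}$,

$$\det\big(X^T(G^TG)^{-1}X\big)\ge\pi_j^{-2}\det(C^TX)^2.\tag{10}$$

By [16, Theorems 3.2.11 and 3.2.15], the left side is distributed as

$$\prod_{i=1}^j\frac{4h\,\chi^2_{p-i+1}}{\chi^2_{4h-p+i}},$$

with independent chi-squared variables. Given $G$, the variable $\det(C^TX)^2$ is distributed as $\prod_{i=1}^j\chi_i^2$, again with independent factors. The moment formulas for these variables give

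$$(h/e)^h\le\mathbb E(\chi^2_i)^h\le(3h)^h\quad(1\le i\le h),\qquad\mathbb E(\chi^2_i)^{-h}\le h^{-h}\quad(i>3h).$$

Taking $h$-th moments in (10), we obtain $\mathbb E\pi_j^{-2h}\le(12e)^{hj}\le33^{hj}$. Since $\exp(2h\psi(G))\le1+\sum_j81^{-hj}\pi_j^{-2h}$, its expectation is at most $\sum_{j\ge0}(33/81)^j<2$. □

**Lemma 4 (Volume inequality)** *Let $s\ge1$ be an integer with $4ds\le h$. Let $R\in\mathbb R^{r\times n}$ and $E\in\mathbb R^{r\times r}$ have independent $N(0,1/r)$ entries. Consider a deterministic procedure that accesses them only through at most $k:=2ds$ adaptive exact products with $R^T(\Lambda+\beta E)R$. With probability at least $1-2^De^{-rs/2}$, every $W\in\mathbb R^{n\times s}$ whose columns lie in the span of the queries satisfies*

$$\operatorname{vol}(RW)\ge e^{-16s}\operatorname{vol}(W).$$

**Proof.** By linearity, and after adding queries if necessary, we may assume that the queries $v_1,\dots,v_k$ are orthonormal. Write $\tilde\Lambda:=\Lambda+\beta E$.

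*Step 1: a nilpotent recurrence.* At query $t$, reveal in turn $y_t:=Rv_t$, then $Ey_t$, then $R^T\tilde\Lambda y_t$. Before this query, $R$ has been probed on the left only on

$$\mathcal Z_t:=\tilde\Lambda\operatorname{span}(y_1,\dots,y_{t-1}).$$

Given the past, $P_{\mathcal Z_t^\perp}y_t$ is therefore a centered Gaussian vector with covariance $P_{\mathcal Z_t^\perp}/r$. Adding to it an auxiliary Gaussian vector in $\mathcal Z_t$, we obtain $\xi_t\sim N(0,I/r)$, independent of the past, with $y_t-\xi_t\in\mathcal Z_t$.

Since $r>2k$, the $y_t$ are almost surely linearly independent. The Gram–Schmidt process gives $Q=[y_1\ \cdots\ y_k]B$, where $Q$ has orthonormal columns $\hat y_t$ and $B$ is upper triangular and nonsingular. The vector $E\hat y_t$ is $N(0,I/r)$ and is independent of the past and of $\xi_t$. Thus, with $\Xi:=[\xi_1\ \cdots\ \xi_k]$, the matrix $[\Xi\ \ EQ]$ has independent $N(0,1/r)$ entries.

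The relations $y_t-\xi_t\in\mathcal Z_t$ give

$$Q=\Xi B+\tilde\Lambda QU$$

for some strictly upper triangular $U$. Let $Q_i$ and $G_i$ be the $i$-th blocks of $4h$ rows of $\sqrt D\,Q$ and $\sqrt D\,[\Xi\ \ EQ]$. Then

$$Q_i=G_iH_i,\qquad H_i:=\begin{bmatrix}B\\ \beta U\end{bmatrix}(I-\lambda_iU)^{-1},\qquad\frac1D\sum_{i=1}^DQ_i^TQ_i=I.\tag{11}$$

The $G_i$ are independent and satisfy the hypotheses of Lemma 3. By Markov's inequality,

$$\frac1D\sum_{i=1}^D\psi(G_i)\le s\tag{12}$$

with probability at least $1-2^De^{-2hDs}=1-2^De^{-rs/2}$. The rest of the proof is deterministic and assumes (12).

*Step 2: a polynomial.* If $W=[v_1\ \cdots\ v_k]X$, then $RW=QB^{-1}X$. Hence

$$\operatorname{vol}(W)\le\sigma_1(B)\cdots\sigma_s(B)\operatorname{vol}(RW).$$

Let $C_1$ and $C_2$ contain the $s$ leading left and right singular vectors of $B$, and complete $C_2$ to an orthogonal matrix $[C_2\ C_3]$. Define

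$$q(\lambda):=\det\begin{bmatrix}C_1^TB\\ C_3^T(I-\lambda U)\end{bmatrix}.$$

This polynomial has degree at most $k$, and $|q(0)|=\sigma_1(B)\cdots\sigma_s(B)$. It suffices to prove that $\log|q(0)|\le16s$.

*Step 3: a bound near each $\lambda_i$.* Let $\eta:=1/(54d)$, so that $d^2/D\le\beta\eta^2$. Fix $i$, let $\lambda=\lambda_i+t$ with $|t|\le d^2/D$, and write $N:=(I-\lambda_iU)^{-1}$. Because $U$ is nilpotent, $\det N=1$.

Multiply the matrix that defines $q$ on the right by $N[C_2\ C_3]$. Then scale its first block row by $\eta$ and its first block column by $\eta^{-1}$. This gives

$$|q(\lambda)|=\left|\det\begin{bmatrix}C_1^TBNC_2&\eta\,C_1^TBNC_3\\ -\eta^{-1}t\,C_3^TUNC_2&I-t\,C_3^TUNC_3\end{bmatrix}\right|.$$

The last matrix is the sum of $I$, $\operatorname{blkdiag}(-I_s,0)$ and four terms that involve $N$. The singular values of the upper left term are bounded by those of $H_iC_2$. Since $|t|\le\beta\eta^2$, the singular values of each of the other three are bounded by those of $\eta H_i$. The first two inequalities in (8) give

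$$\log|q(\lambda)|\le s\log2+\nu(H_iC_2)+3\nu(\eta H_i).$$

We have $H_i=G_i^\dagger Q_i$, where $G_i^\dagger$ is the pseudoinverse. The third inequality in (8) implies $\nu(G_i^\dagger X)\le\nu(9X)+\psi(G_i)$ for every $X$. Using the concavity of the logarithm and the Cauchy–Schwarz inequality, we obtain

$$\log|q(\lambda)|\le s\log2+s\log\left(1+\frac{9\|Q_iC_2\|_F}{\sqrt s}\right)+27\eta\sqrt k\,\|Q_i\|_F+4\psi(G_i).$$

By (11), the means over $i$ of $\|Q_iC_2\|_F^2$ and $\|Q_i\|_F^2$ are $s$ and $k$. With (12), the mean of the right side is therefore at most

$$s\log20+27\eta k+4s\le8s.$$

Lemma 2 now yields $\log|q(0)|\le8s+4k/d=16s$. □

## 5 Analysis of the nested levels

A preconditioner could contain the solutions for a few right-hand sides, so we consider many. Let $K:=2048\,s_\ell$, which is $o(n)$. We run the method successively on $b=e_1,\dots,e_K$ with independent seeds. Each run starts from the same preconditioner $S_0$, while the oracle continues from one run to the next. We call this the *experiment*. It makes $KT\le\tau_\ell$ queries, and so it lies within a single $\ell$-block.

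### 5.1 Absence of overflow

The lists of the oracle depend on past queries and could serve the method as additional storage. The ratio $\Gamma$ between consecutive list sizes allows us to include them in the union bound.

**Lemma 5** *The probability that $\mathcal G$ holds and an overflow occurs during the experiment is $o(1)$.*

**Proof.** Fix $j\le\ell$. We bound the probability that $\mathcal G$ holds and the first overflow occurs in $V_{j+1}$. Condition on all seeds and on all matrices other than $R_j$ and $E_j$.

At the beginning of a $j$-block, the lists $V_1,\dots,V_{j+1}$ are emptied. If no overflow has occurred, each remaining list has fewer than $s_{j+1}$ entries. A *configuration* consists of the index of the block, the preconditioner, the current state of the method, and those remaining lists. Since $M\le ns_{j+1}$, $\tau_\ell\le n/\delta$ and $\log(1/\delta)\le\ell\log n$, the logarithm of the number of configurations is at most

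$$\log\tau_\ell+2M+\ell s_{j+1}\log(1+|\mathcal N|)=O(ns_{j+1}\ell^2\log n).$$

On the other hand, $rs_j\ge n\Gamma s_{j+1}/(16L)$, and $\ell=o(\log n)$. For large $n$, there are thus at most $e^{rs_j/4}$ configurations.

For each fixed configuration, consider the following procedure. It simulates the method and Algorithm 1 from that configuration until the block or the experiment ends, or an overflow occurs. If $V_{j+1}$ overflows, the procedure also multiplies $A_j$ by the $s_j$ entries of that list.

The simulation needs one product with $A_j$ for each insertion into $V_j$. If $j=1$, there are at most $\tau_1=ds_1$ insertions. If $j\ge2$, there are at most $s_{j-1}$ in each $(j-1)$-block, and hence at most $s_{j-1}\tau_j/\tau_{j-1}=ds_j$ in total. The procedure therefore makes at most $2ds_j$ products. By (4), Lemma 4 applies to it with $s=s_j$, $R=\sqrt{n/r}\,R_j$ and $E=E_j$.

Now suppose that $\mathcal G$ holds and the first overflow of the experiment occurs in $V_{j+1}$. One of these procedures reproduces the block in which it occurs. Let $W$ have the entries of $V_{j+1}$ as its columns. Its volume is the product of the positive distances $\|w-P_{j+1}w\|$ at the times of insertion. Hadamard's inequality and (7) give

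$$\operatorname{vol}(RW)\le\left(\tfrac12e^{-16}\right)^{s_j}\operatorname{vol}(W),$$

so the conclusion of Lemma 4 fails for that procedure. Since $D\le r/8$, the probability that this happens for some configuration is at most $e^{rs_j/4}2^De^{-rs_j/2}\le e^{-r/8}$. Summing over $j$ completes the proof. □

### 5.2 Accuracy of the outputs

Without an overflow, the last level is seen through fewer than $s_\ell$ products. We show that this is too little for $K$ right-hand sides.

**Lemma 6** *Let $x_1,\dots,x_K$ be the outputs of the experiment. The probability that $\mathcal G$ holds, no overflow occurs, and $\|x_i-\Pi e_i\|\le0.27$ for at least $K/10$ indices $i$ is $o(1)$.*

**Proof.** Condition on the seeds and on all matrices except $R_L$. We may assume that $\|\Pi_0e_i\|^2\ge0.87$ for all $i$. Fix a string $S\in\{0,1\}^M$ and a set $\mathcal I$ of $\lceil K/10\rceil$ indices. Run the experiment with $S$ in place of $S_0$. If an overflow occurs, stop and set the missing outputs to zero.

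This run accesses $R_L$ through fewer than $s_\ell$ products $A_Lw$. Condition also on the vectors $R_Lw$ and $A_Lw$, which determine the outputs. Let $\mathcal W$ be the span of the vectors $w$ and $A_Lw$, and set

$$\mathcal U:=\operatorname{Range}(\Pi_0)\cap\mathcal W^\perp.$$

This subspace has codimension at most $2s_\ell$ in $\operatorname{Range}(\Pi_0)$. Let $O$ be a uniformly distributed rotation of $\mathcal U$, extended by the identity on $\mathcal U^\perp$. We have $R_jO^T=R_j$ for $j\le\ell$. By Gaussian conditioning, $R_LO^T$ has the same conditional law as $R_L$. We may therefore replace $\Pi$ by $O\Pi O^T$, and bound the probability over $O$ with $\Pi$ fixed.

The mean $\bar\Pi$ of $O\Pi O^T$ commutes with $P_{\mathcal U}$ and acts on $\mathcal U$ as the scalar $\phi:=\operatorname{tr}(P_{\mathcal U}\Pi)/\dim\mathcal U$. The projector $\Pi_0-\Pi$ has rank $\lfloor n/8\rfloor$, so

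$$\tfrac18-o(1)\le1-\phi\le\tfrac17+o(1).$$

A mean squared error is at least the variance, which gives

$$\mathbb E\|x_i-O\Pi O^Te_i\|^2\ge e_i^T(\bar\Pi-\bar\Pi^2)e_i\ge\phi(1-\phi)\|P_{\mathcal U}e_i\|^2\ge0.109\,\|P_{\mathcal U}e_i\|^2.$$

Moreover, $\sum_{i\in\mathcal I}\|P_{\mathcal U}e_i\|^2\ge0.87|\mathcal I|-2s_\ell\ge0.86|\mathcal I|$. Thus the function

$$F(O):=\Big(\sum_{i\in\mathcal I}\|x_i-O\Pi O^Te_i\|^2\Big)^{1/2}$$

satisfies $\mathbb EF^2\ge0.093|\mathcal I|$.

This function is $2$-Lipschitz in the Frobenius norm. Concentration on the special orthogonal group [15, Chapter 5] gives $\Pr(|F-\mathbb EF|\ge t)\le2e^{-c_1nt^2}$ with an absolute $c_1>0$. Hence $\mathbb EF\ge0.3\sqrt{|\mathcal I|}$ for large $n$, and

$$\Pr\big(F\le0.27\sqrt{|\mathcal I|}\big)\le2e^{-c_2nK}$$

with an absolute $c_2>0$. There are at most $2^{M+K}$ pairs $(S,\mathcal I)$, and $M+K=o(nK)$. A union bound over these pairs proves the lemma. □

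**Proof of Theorem 1.** By Lemmas 5 and 6, with probability $1-o(1)$ the event $\mathcal G$ holds and more than $9K/10$ outputs satisfy $\|x_i-\Pi e_i\|>0.27$. By (6), those outputs are unacceptable.

By averaging, we can fix matrices in $\mathcal G$, an index $i$, and the seeds of the first $i-1$ runs so that run $i$ fails with probability at least $4/5$ over its own seed. Take $b=e_i$, and start the oracle in the state left by the first $i-1$ runs. It is a $u$-oracle by Lemma 1. □

### 5.3 Positive definite systems

Changing the spectrum of the levels gives the corresponding result for the setting of the conjugate gradient method.

**Theorem 4 (Positive definite systems)** *Under the hypotheses of Theorem 1, there exist a symmetric $J$ with $\delta I\preceq J\preceq I$, a unit vector $b$ and a $u$-oracle for $J$ such that the output $z$ satisfies $\|Jz-b\|>1/4$ with probability at least $4/5$.*

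**Proof.** Keep the same $d$, and take $\lambda_*:=d^{-2}$ in the definitions of Section 3. Let the $\lambda_i$ be the values of $1/\omega$ at the midpoints of $D$ equal subintervals of $[0,\pi]$. We still have $D=O(d^6/u)$, so (4) holds. Lemma 2 follows by applying (9) directly to the factors $1-\zeta\lambda$ of $q/q(0)$, and using the bound $d^2/2$ on the derivative of $1/\omega$.

Now $J_0\succeq0$ and $\rho_L\ge\frac18(\gamma/d)^{2\ell}\ge1280^2\delta/8$. On $\mathcal G$, the nonzero eigenvalues of $J_0$ thus exceed $100\delta$. The first inequality in (6) remains valid, and $\|\delta J^{-1}b-\Pi b\|\le0.01$.

Lemmas 1 and 3 to 6 apply without change to the outputs $x=\delta z$. If $\|Jz-b\|\le1/4$, then $\|\delta z-\Pi b\|\le0.26$. We conclude as in Theorem 1. □

**Corollary 1** *Fix $\alpha,u\in(0,1)$ and $p>0$. Let $n$ be large and $n^{-p}\le\delta<1$. Suppose that a method with $n^{2-\alpha}$ bits receives $T\ge1$ gradients of $\frac12z^TJz-b^Tz$, each with worst-case relative error at most $u$. Suppose also that it achieves $\|Jz-b\|\le1/4$ with probability at least $1/2$ whenever $\delta I\preceq J\preceq I$ and $\|b\|=1$. Then $T=\Omega(\delta^{-1/2})$.*

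**Proof.** We simulate the method with a $(u/30)$-oracle for $J$. Let $a$ be the answer to a query $v$. If $\|a-b\|\le1/5$, then $\|Jv-b\|\le1/4$, and we output $v$. Remembering $v$ requires only the current state and time.

Otherwise $\|Jv-b\|\ge1/7$, so $\|Jv\|\le8\|Jv-b\|$. In that case $a-b$ is an admissible gradient, and we pass it to the method. The simulation succeeds with probability at least $1/2$, and Theorem 4 applies to it with $\alpha/2$ and $u/30$. □

## 6 Upper bounds

Both methods work through a decreasing sequence of regularization parameters. For $\mu>0$, let

$$\mathcal K_\mu:=\mu I+\mathcal S,\qquad\mathcal S:=\begin{bmatrix}0&J^T\\-J&0\end{bmatrix}.$$

Because $\mathcal S$ is skew-symmetric, $\|\mathcal K_\mu z\|^2=\mu^2\|z\|^2+\|\mathcal Sz\|^2$. Two oracle calls therefore give $\mathcal K_\mu z$ with relative error at most $u$.

An *$\eta$-solver* for $\mathcal K_\mu$ maps each $g$ to some $z$ with $\|\mathcal K_\mu z-g\|\le\eta\|g\|$. Changing the sign of the second block turns it into a solver for $\mathcal K_\mu^T$. If $\mu=\sqrt\delta$ and $g=(b,0)$, the first block of $\mu z$ is within $\eta$ of $x^*$. It is thus enough to build a $\frac14$-solver for $\mathcal K_{\sqrt\delta}$.

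**Lemma 7** *Let $u\le1/6$. Then $k$ steps of iterative refinement with a $\frac12$-solver and inexact residuals, started from zero, yield a $(2^{-k}+6u)$-solver.*

**Proof.** Let $\|g\|=1$, and suppose that the true residual has norm $\varrho\le1$. The computed residual differs from it by at most $2u$. The next true residual has norm at most $2u+\frac12(\varrho+2u)=\frac12\varrho+3u\le1$. The result follows by induction. □

For Theorem 2, let $\mu_i:=(4/3)^{k-i}\sqrt\delta$ for $0\le i\le k$, where $k$ is minimal with $\mu_0\ge10$. Each stage $i\ge1$ keeps a dense matrix $X_i$, initially zero. It records successful solves by the inverse update of Broyden [6]. Right-hand sides are normalized before each call.

---

**Algorithm 2** Stage $i$, with unit right-hand side $g$

1: If $i=0$, return $g/\mu_0$.

2: Compute the inexact residual of $X_ig$ for $\mathcal K_{\mu_i}$. If its norm is at most $1/9$, return $X_ig$.

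3: Compute $z$ by six refinement steps for $\mathcal K_{\mu_i}$, with stage $i-1$ as the inner solver.

4: Set $X_i\leftarrow X_i+(z-X_ig)g^T$ and return $z$.

---

**Proof of Theorem 2.** We show by induction that stage $i$ is a $\frac18$-solver for $\mathcal K_{\mu_i}$. This is clear for $i=0$. An output of stage $i-1$ has relative residual at most $\frac18+\frac14\cdot\frac98<\frac12$ for $\mathcal K_{\mu_i}$. By Lemma 7, Step 3 therefore gives a residual below $1/16$. Since $u\le1/200$, the true residual in Step 2 is below $1/8$ if the test passes, and above $1/10$ if it fails. This completes the induction.

Step 4 leaves $X_i$ unchanged on $g^\perp$. It therefore decreases $\|\mathcal K_{\mu_i}X_i-I\|_F^2$ by at least $\frac1{100}-\frac1{256}>\frac1{200}$. The initial value is $n+m$, so each stage performs $O(n)$ updates in total. Each update makes six calls to the preceding stage. Every stage is thus called $O(n)$ times, and the total number of products is $O(nk)=O(n\log(2/\delta))$.

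The method stores $O(kn^2)$ numbers, each bounded by a polynomial in $n/\delta$. The accuracy and decrease estimates have constant slack. They remain valid when the stored numbers are rounded to $O(\log(2n/\delta))$ bits. □

**Proof of Theorem 3.** In this proof, $d$ is a large integer that depends only on $\epsilon$. Let $\eta:=c_3d^{-5}$ for a small absolute $c_3>0$, and let $u_0:=\eta/24$. We convert an $\eta$-solver for $\mathcal K_\mu$ into one for $\mathcal K_{\mu/d}$.

The matrix

$$B:=\mathcal K_{\mu/d}\mathcal K_\mu^{-1}=I-\mu(1-1/d)\mathcal K_\mu^{-1}$$

has its singular values in $[1/d,1]$. One call to the solver gives $Bv$ or $B^Tv$ with error at most $\eta\|v\|$.

Let $1-tq(t)$ be the Chebyshev residual polynomial of degree $2d$ for $[d^{-2},1]$. Its modulus is at most $1/4$ on that interval and at most $1$ on $[0,1]$. For a unit vector $g$, the vector $w:=B^Tq(BB^T)g$ therefore satisfies $\|Bw-g\|\le1/4$ and $\|w\|\le2d$.

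Markov's inequality for polynomials gives $|q|\le8d^2$ on $[0,1]$. Hence the Chebyshev coefficients of $q$ on that interval are $O(d^2)$. In the three-term recurrence, a local error is amplified by a factor of at most $i+1$ after $i$ steps. Each of the $2d$ Chebyshev vectors is thus computed with error $O(d^2\eta)$, and $w$ is computed with error $O(d^5\eta)$.

One more call gives $z$ with $\|\mathcal K_\mu z-w\|=O(d^5\eta)$. Since $\mathcal K_{\mu/d}z=B\mathcal K_\mu z$, we have a $\frac12$-solver for $\mathcal K_{\mu/d}$ when $c_3$ is small. By Lemma 7, we obtain an $\eta$-solver with $O(d\log d)$ calls and products.

For $\mu\ge2/\eta$, the map $g\mapsto g/\mu$ is an $\eta$-solver. We reach $\mu=\sqrt\delta$ after $k=\log(\delta^{-1/2})/\log d+O(1)$ stages. The number of products is at most $(C_0d\log d)^k$ with an absolute $C_0$, which is $O(\delta^{-1/2-\epsilon})$ for sufficiently large $d$. Each stage holds a bounded number of vectors. As in the previous proof, $O(\log(2n/\delta))$ bits per entry suffice. □

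## 7 Discussion

Theorems 1 to 3 separate two ways of computing the step (1) from inexact products. With nearly quadratic storage, the work grows logarithmically in $1/\delta$. With $n^{2-\alpha}$ bits and fixed $u$, it is at least of order $\delta^{-1/2}$ throughout the polynomial range. In that range, no restarting, deflation or preconditioning strategy that fits in memory improves the order of the classical worst-case Krylov estimate. Corollary 1 gives the same conclusion for limited-memory quasi-Newton methods on convex quadratics with inexact gradients.

The lower bound concerns individual systems with dense random Jacobians. It does not exclude compact and effective preconditioners for structured problems, and it does not assert that every system along a convergent SQP run is hard. We have not optimized the constants, and the theorem makes no quantitative prediction at the dimensions tested in [1].

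The proof relies on errors that may depend on earlier queries, as worst-case error analysis permits. It gives no bound for exact products, for independent random errors, or for a particular floating-point implementation. With exact access to integer entries, linear systems can be solved in polynomial time and nearly linear space [13], so the superpolynomial bound should not be expected in that setting. We leave open whether subquadratic memory forces a superlinear number of exact products, and whether Theorem 1 extends to exponentially small $\delta$.
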